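# No Feature Map Makes Sparse Factors Tractable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider recovering a weighted graph from $d$ linear features when its adjacency matrix is a noisy product $UV^\top$, with $r$ columns in each factor and $s$ nonzero entries per column. About $rs$ features determine such a graph. Assuming the planted clique conjecture, we prove that no choice of features, even an adaptive one, lets a polynomial-time decoder reach this number. For $s\le\sqrt r$ the optimal number is $(rs^2)^{1\pm o(1)}$, as for plain sparse recovery, and the lower bound extends to all efficient encodings into $d$ bits. For random overlapping factors we identify the optimal efficient methods. The best decoder is the pseudo-inverse, all feature maps of the same rank are equally good, and the best forecast of an autoregressive graph sequence is an edge-by-edge linear filter.

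## 1. Introduction

A graph sequence $(A_t)$ can be predicted in two steps. One forecasts a vector of linear features $\omega(A_{T+1})$, and then decodes it into a matrix. Richard, Savalle and Vayatis [13] proposed this approach for recommender systems and biological networks, and tested it on graphs generated from sparse factors. They asked which feature map summarizes a graph best. They also asked how sparsity of the factors compares with sparsity and low rank of the product, since their non-convex factorized method beat their convex one.

Sparse factors have far fewer parameters than their product has edges, but this is hard to exploit. Sums of the $\ell_1$ and trace norms do essentially no better than the better of the two norms [11], and tighter relaxations are intractable [12]. Reductions from planted clique explain such gaps when the observation model is imposed [2, 3, 8].

When the features can be *designed*, the gap has been closed in several cases. These include factors with a common support [1, 4] and certain sparse matrices of small rank [7]. For $r$ components with arbitrary supports of size $s$, Woodruff and Yasuda [15] use $\tilde O(rs)$ features in exponential time. In polynomial time they use $\tilde O(r^2s^2)$ features, or $\tilde O(r^2s)$ for additive error. Their hardness result concerns algorithms whose output must itself have sparse factors, so it leaves room for better features or an unconstrained decoder.

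We show that neither can close the gap. We know of no earlier computational lower bound for this problem that holds for all feature maps. We use two assumptions.

1. **Sparse factors.** The graph is close to the set $\mathcal F(n,r,s)$ of products $UV^\top$, where $U,V\in\{0,\pm1\}^{n\times r}$ have at most $s$ nonzero entries per column. Lower bounds for this set also hold for real factors.

2. **Planted clique.** Fix $\delta>0$ and let $k\le N^{1/2-\delta}$. No family of polynomial-size randomized circuits distinguishes $G(N,1/2)$ from the same graph with a random planted $k$-clique, with error probabilities tending to zero along an infinite sequence of $N$.

Assumption 2 is the usual conjecture in its non-uniform form. All our lower bounds are conditional on it.

## 2. Formulation of the problem

We write $\|\cdot\|$ for the Frobenius norm. The letter $G$, with or without indices, denotes an $n\times n$ matrix of independent standard Gaussians.

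### 2.1 Features and decoders

An algorithm is *efficient* if it is a family of randomized circuits of size $n^{O(1)}$ that read real inputs to $n^{O(1)}$ bits. As is customary, we describe reductions with exact Gaussians and exact arithmetic (see [8] on discretization). Every real number that a circuit reads, or that is compared with a threshold, has a Gaussian or uniform component. A sufficiently large polynomial number of digits therefore changes the probabilities and expectations below by exponentially small amounts.

We consider two kinds of schemes that map $A$ to an estimate $\widehat A$. No structure is required of $\widehat A$.

- A *scheme with $d$ features* sees only $\langle\Omega_1,A\rangle,\dots,\langle\Omega_d,A\rangle$. It may choose $\Omega_i$ at random and after seeing the earlier answers. A fixed feature map can be hard-wired, so the time spent designing it is unrestricted.
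- A *scheme with $d$ bits* has an encoder that sees all of $A$ and sends $d$ bits to a decoder. The two may share random coins. This covers nonlinear features and streaming algorithms with $d$ bits of memory.

A scheme is *$K$-accurate* if, for each $A$ with $1\le\|A\|\le n^3$, with probability at least $2/3$,
$$\|\widehat A-A\|\le K\operatorname{dist}\big(A,\mathcal F(n,r,s)\big)+\tfrac12\|A\| .$$
This is weaker than both the relative and the additive guarantees of [15].

### 2.2 A generative model

Let $u_k,v_k$, for $k\le r$, be independent and uniform among the vectors of $\{0,\pm1\}^n$ with exactly $s$ nonzero entries. Put $R_k=u_kv_k^\top$. Fix $T\geq 1$ and $\theta\in(-1,1)$. Let $a_1(t),\dots,a_r(t)$ be independent stationary symmetric Markov chains on $\{\pm1\}$, with covariance $\Gamma_{tt'}=\theta^{|t-t'|}$. Define
$$S_t=\sum_{k=1}^r a_k(t)R_k,\qquad A_t=S_t+\sigma G_t ,$$
where the $G_t$ are independent.

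Thus $S_t=U_tV^\top$ and $U_{t+1}=\theta U_t+N_t$, with $N_t$ sparse and conditionally centered. This is a version of the model of [13] with Gaussian observation noise. Every linear feature of $S_t$ is autoregressive.

The entries of $S_t$ and $A_t$ have variances
$$\nu^2=rs^2/n^2\qquad\text{and}\qquad\bar\nu^2=\nu^2+\sigma^2 .$$
For a fixed $\delta>0$, we let $n\to\infty$ in the regime
$$s\le n^{1/2-\delta},\qquad n^\delta\le\nu\le n^{1/2},\qquad \sqrt\nu\le\sigma\le\nu. \tag{1}$$
The lower bound on $\nu$ says that the components overlap. Some such bound is necessary, since for $\nu\le n^{-\delta}$ the matrix $S_t$ is sparse and easily compressed.

For example, take $s\approx n^{1/2-\delta}$, $r\approx n^{1+4\delta}$ and $\sigma\approx n^{\delta/2}$. The factors then have about $n^{3/2+3\delta}$ nonzero entries, and the noise carries a fraction $n^{-\delta}$ of the energy.

## 3. Lower bounds

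Assumption 2 is in force throughout this section. The proofs are in the appendix.

**Theorem 1 (All feature maps are equally good).** *Assume (1) and let $A=A_1$.*

1. *Every efficient scheme with $d\le n^2$ features satisfies*
$$\mathbb E\|\widehat A-A\|^2\ \ge\ \Big(1-\frac d{n^2}-o(1)\Big)\,\mathbb E\|A\|^2 .$$
2. *Every efficient scheme with $d$ features or $d$ bits satisfies, with the convention $0/0=0$,*
$$\mathbb E\Big\langle \frac{\widehat A}{\|\widehat A\|},\frac{A}{\bar\nu n}\Big\rangle\ \le\ \frac{\bar\nu}{\sigma}\,\frac{\sqrt{2d}}{n}+o(1).$$

The first bound is attained by recording any $d$ entries and setting the others to zero. In the example above, $n^{3/2+4\delta}$ features determine the graph up to a vanishing relative error. An efficient scheme needs $(1-o(1))n^2$ features to do the same.

The next result concerns the worst case, where $r$ may be much smaller than $n$.

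**Theorem 2 (Optimal number of features).** *Fix $\delta\in(0,1)$ and $K\ge1$. Let $n^\delta\le r\le n$ and $1\le s\le n$. For all large $n$, every efficient $K$-accurate scheme with $d$ features or $d$ bits has*
$$d\ \ge\ \big(r\min(r,s^2)\big)^{1-\delta}.$$

For $s\le\sqrt r$, this matches the cost of treating $UV^\top$ as an arbitrary matrix with $rs^2$ nonzero entries. For $r^\epsilon\le s\le r^{1-\epsilon}$, it shows that the $\tilde O(rs)$ bound of [15] is out of reach in polynomial time by a polynomial factor.

We turn to prediction from fully observed snapshots. The conditional mean of $A_{T+1}$, given the factors and the whole past, is $\theta S_T$. The excess risk of a forecast $\theta\widehat S$ is therefore $\theta^2\,\mathbb E\|\widehat S-S_T\|^2$.

**Theorem 3 (Linear filtering is optimal).** *Assume (1). Every efficient estimator $\widehat S$ based on $A_1,\dots,A_T$ satisfies*
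$$\mathbb E\|\widehat S-S_T\|^2\ \ge\ (1-o(1))\min_{b\in\mathbb R^T}\mathbb E\Big\|\sum_{t\le T}b_tA_t-S_T\Big\|^2=\Theta(\sigma^2n^2).$$

All three theorems follow from one identity.

**Proposition 1.** *Assume (1). Let $f$ be the output of an efficient algorithm on $A_1,\dots,A_T$, with $\|f\|\le1$. Then, for $t\le T$,*
$$\mathbb E\langle f,S_t\rangle=\frac{\nu^2}{\sigma}\sum_{t'\le T}\Gamma_{tt'}\,\mathbb E\langle f,G_{t'}\rangle+O\Big(\frac{\nu^2n}{\sigma^3}\Big). \tag{2}$$

If $(S_t)$ were Gaussian with the same covariance, (2) would hold with no error term, by Stein's integration by parts [14]. The proposition says that an efficient algorithm can fit the signal only by fitting the noise in the same proportion. A short summary of the graph cannot fit the noise.

## 4. Algorithms

### 4.1 Matching decoders

**Proposition 2.** *The following statements hold unconditionally.*

1. *Let $\omega$ be a fixed linear map of rank $d$ and let $A=A_1$. The pseudo-inverse decoder has mean squared error exactly $(1-d/n^2)\,\mathbb E\|A\|^2$.*
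2. *There is an efficient $4$-accurate scheme with $O(rs^2\log n)$ features.*
3. *With $O(rs\log n)$ Gaussian features, exhaustive search achieves $\|\widehat A-A\|\le4\operatorname{dist}(A,\mathcal F)$ with probability $1-o(1)$.*
4. *The element $\widehat S\in\mathcal F$ closest to $A_T$ satisfies $\mathbb E\|\widehat S-S_T\|^2=O(\sigma^2rs\log n)$.*

| Task | Unlimited time | Polynomial time |
|---|---|---|
| Features for accurate recovery, $s\le\sqrt r$ | $O(rs\log n)$ | $(rs^2)^{1\pm o(1)}$ |
| Features for vanishing relative error in (1), $\sigma=o(\nu)$ | $O(rs\log n)$ | $(1-o(1))n^2$ |
| Squared error on $S_T$ in (1) | $O(\sigma^2rs\log n)$ | $\Theta(\sigma^2n^2)$ |

### 4.2 The reduction

A planted clique instance has a signal far weaker than its noise, whereas in (1) the signal may dominate. We bridge this difference by hiding the clique among $r-1$ components that we generate ourselves. The components are exchangeable, so an algorithm that fits their sum must respond to the hidden one.

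That response is too small to see in one run. We amplify it by reusing the same instance with fresh randomness, and we cancel the low-order effects of the instance's own noise by extrapolation. Put
$$\mu=1/\ln n,\qquad \varrho=\sqrt2/\ln n,\qquad \kappa=\ln^2n,$$
and let $\varphi$ be the standard Gaussian density.

> **Algorithm 1.** Many Gaussian instances from one graph on $2n$ vertices.
>
> *Once:* for each pair $e$ of vertices, draw $X_e\sim\mathcal N(\mu,1)$ if $e$ is an edge. Otherwise draw $X_e$ with density proportional to $(2\varphi(x)-\varphi(x-\mu))_+$.
>
> *In each trial, with fresh randomness:*
> 1. Order the vertices at random. Take the block of $X$ whose rows are the first $n$ vertices and whose columns are the last $n$.
> 2. Multiply its rows and columns by random signs, giving $\widetilde X$.
> 3. Return the pair $Y^\pm=\kappa\big(\varrho\,(\widetilde X\pm G_0)/\sqrt2+\sqrt{1-\varrho^2}\,G^\pm\big)$.

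The passage to Gaussian entries and the splitting into two copies come from [3, 8]. Amplifying a small advantage by re-randomizing one instance follows Hirahara and Shimizu [6]. Nagda and Raghavendra [9] deduced from the planted clique conjecture that low-degree polynomials are optimal distinguishers, and Lemma 5 is a Gaussian counterpart of their result that also covers estimation. The new steps are the use of exchangeability to obtain (2) at high signal-to-noise ratio, and the use of (2) against arbitrary features.

## 5. Discussion

When sparse components overlap heavily, the choice of features does not matter for efficient decoding. In the worst case with $s\le\sqrt r$, sparsity of the factors is worth no more to an efficient method than sparsity of the product, up to a factor $r^{o(1)}$. These bounds apply to both algorithms of [13] when run for polynomial time. They do not conflict with the experiments there, which have five components and lie outside (1).

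Two questions remain open.

1. *Large components.* Regime (1) has $r>n$, and the hard matrices of Theorem 2 occupy a block with fewer than $r$ rows and columns. Our method therefore gives nothing above $r^2$. What is the optimal number of features when $s>\sqrt r$?
2. *Noiseless graphs.* The noise in (1) may be polynomially smaller than the signal, but the proof needs some noise. Does the bound for $d$ bits survive at $\sigma=0$?

# Appendix: Proofs

## A. Preliminary tools

We use three standard Gaussian facts. For $0\le\rho\le1$, let $O_\rho\chi(x)=\mathbb E\chi(\rho x+\sqrt{1-\rho^2}\,g)$, where $g$ is a standard Gaussian vector.

- **Mehler's formula.** $O_\rho$ multiplies the degree-$j$ Hermite component of $\chi$ by $\rho^j$.
- **Hypercontractivity** [10]. In Gaussian measure, $\|O_\rho\chi\|_{L^2}\le\|\chi\|_{L^{1+\rho^2}}$.
- **Likelihood ratio.** The density of $zR+G$ with respect to $G$ is $\sum_{j\ge0} z^jH_j(R,G)$, with convergence in $L^2$. Here $H_0=1$, $H_1=\langle R,G\rangle$, and $\mathbb E_G[H_j(R,G)H_j(R',G)]=\langle R,R'\rangle^j/j!$.

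Below, $R$ and $R'$ are independent copies of $R_1$, and $A=S+\sigma G$ denotes a single snapshot.

**Lemma 1 (Moments).** *Suppose $s^2\le n$.*

1. *$\mathbb E[\langle R,X\rangle R]=(s/n)^2X$ for every fixed $X$.*
2. *$\mathbb E\langle R,R'\rangle^l$ is zero for odd $l$, and is at most $C_l(s^2/n)^2$ for even $l\ge2$.*
3. *$\mathbb E\|A\|^2=\bar\nu^2n^2$ and $\operatorname{Var}\|A\|^2\le2\bar\nu^4n^2$, also when $\sigma=0$. Moreover $\mathbb E[\|A\|^2\mathbf 1_{\|A\|>2\bar\nu n}]\le\bar\nu^2$.*

*Proof.* The first claim follows from $\mathbb E\,uu^\top=(s/n)I$.

For the second, $\mathbb E\langle R,R'\rangle^l=(\mathbb E\langle u,u'\rangle^l)^2$. The variable $\langle u,u'\rangle$ is symmetric and is bounded by the overlap of the two supports. For $i\ge1$, the $i$-th factorial moment of that overlap is at most $(s^2/n)^i\le s^2/n$.

For the third, absorb the signs $a_k$ into the $R_k$ and write
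$$\|A\|^2=rs^2+2\sum_{k<l}\langle R_k,R_l\rangle+2\sigma\langle S,G\rangle+\sigma^2\|G\|^2 .$$
The terms are uncorrelated and $\mathbb E\langle R,R'\rangle^2=s^4/n^2$. So the variance is at most $(2\nu^4+4\nu^2\sigma^2+2\sigma^4)n^2$. The tail bound follows because $x\le\frac49(x-m)^2/m$ when $x\ge4m$. ∎

**Lemma 2 (Truncation).** *Let $\Pi_L$ be the radial projection onto the ball of radius $L$. For random matrices $F$ and $Z$,*
$$\mathbb E\|F-Z\|^2\ge\mathbb E\|Z\|^2-2\,\mathbb E\langle\Pi_LF,Z\rangle-3\,\mathbb E\|Z\|^4/L^2 .$$

*Proof.* If $\|Z\|\le L$, then $\|F-Z\|^2\ge\|\Pi_LF-Z\|^2\ge\|Z\|^2-2\langle\Pi_LF,Z\rangle$. Otherwise the last expression is at most $3\|Z\|^2\le3\|Z\|^4/L^2$. ∎

Given a scheme with $d\le n^2$ features, orthonormalize its queries as they are made, adding a new direction whenever a query is redundant. This gives orthonormal queries $Q_1,\dots,Q_d$ whose answers determine the original answers. Let $P$ be the orthogonal projection onto their span, and let $P^\perp=I-P$.

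**Lemma 3 (Short summaries do not fit the noise).**

1. *$\mathbb E\langle PA,G\rangle=\sigma d$. Also $\mathbb E\langle f,P^\perp G\rangle=0$ for every bounded $f$ determined by the coins and the answers.*
2. *For a scheme with $d$ features or $d$ bits, $\mathbb E\langle\widehat A/\|\widehat A\|,G\rangle\le\sqrt{2d}$.*

*Proof.* Condition on $S$ and the coins, and put $g_i=\langle Q_i,G\rangle$. Each $Q_i$ is a function of $g_1,\dots,g_{i-1}$. By induction and rotation invariance, the $g_i$ are independent standard Gaussians, and $P^\perp G$ is centered given them. Since $\langle PA,G\rangle=\sum_i(\langle Q_i,S\rangle+\sigma g_i)g_i$, part 1 follows.

For features, the expectation in part 2 is then at most $\mathbb E\|PG\|\le\sqrt d$. For bits, the output takes at most $2^d$ values once the coins are fixed. The expected maximum of $2^d$ centered Gaussians of variance at most one is at most $\sqrt{2d\ln2}$. ∎

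## B. Proof of Proposition 1

Let $\mathbb P_0$ be the law of $(Y^+,Y^-)=(\kappa G^+,\kappa G^-)$, and let $\mathbb P_1$ be the law of $(R+\kappa G^+,R+\kappa G^-)$. Throughout, $s\le n^{1/2-\delta}$.

**Lemma 4 (Rare events).** *For every efficient test, every constant $B>0$ and all large $n$,*
$$\mathbb P_1(\text{accept})\le n\,\mathbb P_0(\text{accept})+n^{-B}.$$

*Proof.* Call the two probabilities $q_1$ and $q_0$, and suppose that $q_1>nq_0+n^{-B}$ for infinitely many $n$. We use Algorithm 1 to detect a clique of size $2s$ on $2n$ vertices.

*Gaussian entries.* The first step is done by rejection sampling from $\varphi$, with acceptance probability at least $1/2$. The function $2\varphi(x)-\varphi(x-\mu)$ is negative only when $x>\ln2/\mu$, so its negative part has mass $e^{-\Omega(\ln^2n)}$. At a total variation cost of $o(1)$, paid once, we may therefore take the $X_e$ to be independent unit-variance Gaussians given the clique. Their mean is $\mu$ inside the clique and $0$ elsewhere. Let $h(X)$ be the probability, given $X$, that the test accepts the output of one trial.

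*No clique.* Each trial has law $\mathbb P_0$, so $\mathbb Eh=q_0<q_1/n$. By Markov's inequality, $h\le q_1/(24s)$ with probability at least $1-24s/n$.

*Planted clique.* Fix the clique, and let $\xi$ denote the ordering and the signs of a trial. Since $\kappa\varrho\mu=\sqrt2$, the output given $\xi$ is distributed as $(R_\xi+\kappa G^+,R_\xi+\kappa G^-)$, where $R_\xi$ is the signed indicator of the clique in the block.

An even split of the clique is the most likely of its $2s+1$ possible splits. Given an even split, $R_\xi$ has the law of $R$. Hence
$$q:=\mathbb Eh\ge q_1/(3s)\ge n^{-B-1}.$$

Let $\chi_\xi(z^+,z^-)\in[0,1]$ be the acceptance probability on input $(R_\xi+\kappa z^+,R_\xi+\kappa z^-)$, and let $q_\xi$ be its Gaussian mean. For fixed $\xi$, the pair $z_\xi^\pm=(\widetilde X-\mu R_\xi\pm G_0)/\sqrt2$ is standard Gaussian. Moreover
$$h(X)=\mathbb E_\xi\,\mathbb E_{G_0}\,(O_\varrho\chi_\xi)(z_\xi).$$
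Minkowski's inequality, hypercontractivity and Jensen's inequality give
$$\|h\|_{L^2}\le\mathbb E_\xi\,q_\xi^{1/(1+\varrho^2)}\le q^{1/(1+\varrho^2)}\le q\,n^{(B+1)\varrho^2}=(1+o(1))\,q .$$
So $\operatorname{Var}h=o(q^2)$, and $h\ge q_1/(6s)$ with probability $1-o(1)$.

*Decision.* Run $\lceil n^{B+2}\rceil$ trials and compare the acceptance frequency with $q_1/(12s)$, which we hard-wire. The trials are independent given $X$. By Chernoff's bound both error probabilities tend to zero, contradicting Assumption 2. ∎

**Lemma 5 (Response to one component).** *Let $n^{\delta/3}\le\tau\le n$. Let $\psi$ be an efficient randomized map with $\mathbb E\|\psi(y)\|^2\le1$ for every fixed input $y$.*

1. *If $\psi$ is matrix-valued, then*
$$\mathbb E\langle\psi(R+\tau G),R\rangle=\frac{s^2}{n^2\tau}\,\mathbb E\langle\psi(\tau G),G\rangle+O\Big(\frac{s^2}{n\tau^3}\Big).$$
2. *If $\psi$ is real-valued, then $\mathbb E\psi(R+\tau G)=\mathbb E\psi(\tau G)+O\big(s^2/(n\tau^2)\big)$.*

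*Proof.* Put $(M,\widehat M)=(R,Y^-)$ in the first case and $(M,\widehat M)=(1,1)$ in the second. Let $M'$ be defined like $M$, with $R'$ in place of $R$. Let $\bar\psi(x)$ be the mean of $\psi(\tau x)$ over the coins of $\psi$, so that $\|\bar\psi(x)\|\le1$.

*Step 1: a power series.* The likelihood ratio expansion gives
$$g(\lambda):=\mathbb E\langle\psi(\lambda R+\tau G),M\rangle=\sum_{j\ge0}c_j\lambda^j,\qquad c_j=\tau^{-j}\,\mathbb E\big[\langle\bar\psi(G),M\rangle H_j(R,G)\big].$$
Averaging over $R$ first and applying Cauchy–Schwarz in $G$, we obtain
$$c_j^2\le\tau^{-2j}\,\mathbb E\big[\langle M,M'\rangle\langle R,R'\rangle^j\big]/j! . \tag{3}$$
In particular $|c_j|\le n^{j+1}$. Let $D=\lceil24/\delta\rceil$. Steps 2 and 3 prove that
$$g(1)=\sum_{j<D}c_j+O(n^{-4}). \tag{4}$$

*Step 2: extrapolation.* Let $\epsilon=n^{-D-6}$. Let $\ell_0,\dots,\ell_{D-1}$ be the Lagrange weights that evaluate a polynomial of degree less than $D$ at $1$ from its values at $0,\epsilon,\dots,(D-1)\epsilon$. They satisfy $|\ell_i|\le\epsilon^{1-D}$.

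The numbers $\beta_j=\sum_i\ell_i(i\epsilon)^j$ equal $1$ for $j<D$. For $j\ge D$ they satisfy $|\beta_j|\le D\epsilon^{1-D}(D\epsilon)^j$. Hence, for large $n$,
$$\sum_{j\ge D}|\beta_j|\,n^{j+1}\le n^{-4}. \tag{5}$$
For $0\le\lambda\le1$, define
$$F_\lambda(y)=\mathbb E\,\psi\big(\lambda y+\sqrt{\tau^2-\lambda^2\kappa^2}\,G\big),\qquad F=F_1-\sum_{i<D}\ell_iF_{i\epsilon}.$$

Let $\bar\psi_j$ be the Hermite components of $\bar\psi$. Under $\mathbb P_0$, Mehler's formula gives
$$F(Y^+)=\sum_{j\ge D}(1-\beta_j)(\kappa/\tau)^j\,\bar\psi_j(G^+).$$
By (5), the $L^2$ norm of this sum is at most $2(\kappa/\tau)^D\le2n^{-7}$ for large $n$.

Under $\mathbb P_1$ we have $\mathbb E[\widehat M\mid R,Y^+]=M$, so $\mathbb E_1\langle F_\lambda(Y^+),\widehat M\rangle=g(\lambda)$. Using (5) again,
$$\mathbb E_1\langle F(Y^+),\widehat M\rangle=g(1)-\sum_{j\ge0}\beta_jc_j=g(1)-\sum_{j<D}c_j+O(n^{-4}). \tag{6}$$

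*Step 3: a test.* Replace each $F_\lambda(Y^+)$ by an average of independent runs of $\psi$. Polynomially many runs give an unbiased estimate $\widehat F$ of $F(Y^+)$ with conditional mean squared error at most $n^{-14}$. Put $J=\langle\widehat F,\widehat M\rangle$. Then
$$\mathbb E_0|J|\le3n^{-7}\kappa n\le n^{-5},\qquad\mathbb E_1J^2\le n^{B_0}$$
for some constant $B_0$.

Let $\Lambda=n^{B_0+4}$, and accept with probability $\min(1,|J|/\Lambda)$. This test is efficient, and $|J|\le\Lambda\min(1,|J|/\Lambda)+J^2/\Lambda$. Lemma 4 with $B=B_0+8$ therefore gives
$$\mathbb E_1|J|\le n\,\mathbb E_0|J|+2n^{-4}\le3n^{-4}.$$
Since $\mathbb E_1J$ is the left side of (6), this proves (4).

*Step 4: the remaining coefficients.* Apply Lemma 1 to (3).

In the matrix case the even coefficients vanish, $c_1$ is the stated main term, and $|c_j|=O(s^2/(n\tau^j))$ for $3\le j<D$. In the real case the odd coefficients vanish, $c_0=\mathbb E\psi(\tau G)$, and the same bound holds for $2\le j<D$. Finally, $n^{-4}\le s^2/(n\tau^3)$. ∎

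**Proof of Proposition 1.** Write $R=R_r$ and $a=a_r$. By exchangeability of the components,
$$\mathbb E\langle f,S_t\rangle=r\,\mathbb E[a(t)\langle f,R\rangle].$$
Let $f^\circ$ be the output of the algorithm on the snapshots $A_{t'}-a(t')R$, $t'\le T$. The pair $(f^\circ,(G_{t'}))$ is independent of $(a,R)$.

Fix one of the $2^T$ values of $(a(1),\dots,a(T))$. Put
$$G_a=T^{-1/2}\sum_{t'\le T}a(t')G_{t'},\qquad\tau=\sigma/\sqrt T .$$
Then $A_{t'}=a(t')(R+\tau G_a)+E_{t'}$, where $(E_{t'})$ is independent of $(R,G_a)$. It can be sampled efficiently, because (1) implies $r\le n^3$.

Thus $f=\psi(R+\tau G_a)$ and $f^\circ=\psi(\tau G_a)$ for an efficient randomized map $\psi$. Part 1 of Lemma 5 gives
$$\mathbb E[\langle f,R\rangle\mid a]=\frac{s^2}{n^2\sigma}\sum_{t'}a(t')\,\mathbb E\langle f^\circ,G_{t'}\rangle+O\Big(\frac{s^2}{n\sigma^3}\Big).$$
Multiplying by $r\,a(t)$ and averaging over $a$ gives (2), with $f^\circ$ in place of $f$ on the right.

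It remains to replace $f^\circ$ by $f$. Write $G_{t'}=(G'_{t'}+G''_{t'})/\sqrt2$ with independent standard Gaussian matrices. By symmetry $\mathbb E\langle f,G_{t'}\rangle=\sqrt2\,\mathbb E\langle f,G''_{t'}\rangle$, and likewise for $f^\circ$.

Repeat the decomposition above with $G'$ in place of $G$ and with $\tau=\sigma/\sqrt{2T}$. This time let $\psi$ sample $G''$ itself and return $\langle f,G''_{t'}\rangle/n$. Its second moment is at most $1$ on every input. Part 2 of Lemma 5 gives
$$\mathbb E\langle f-f^\circ,G_{t'}\rangle=O(s^2/\sigma^2)=O(n/\sigma^2).$$
After multiplication by $\nu^2/\sigma$, this is within the error term of (2). ∎

## C. Proofs of the main results

**Proof of Theorem 1.** Take $T=1$ in (2), add $\sigma\mathbb E\langle f,G\rangle$ to both sides, and use $\sigma\ge\sqrt\nu$. For every efficient $f$ with $\|f\|\le L$ we obtain
$$\mathbb E\langle f,A\rangle=\frac{\bar\nu^2}{\sigma}\,\mathbb E\langle f,G\rangle+O(Ln\sqrt\nu). \tag{7}$$
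Part 2 follows from (7) with $L=1$ and Lemma 3.

For part 1, take $L=2\bar\nu n\,\nu^{1/4}$. Then the error in (7) and the quantity $\mathbb E\|A\|^4/L^2$ are both $o(\bar\nu^2n^2)$.

First apply (7) to $f=\Pi_L(PA)$. By Lemma 1, $\mathbb E\|f-PA\|^2\le\bar\nu^2$. By Cauchy–Schwarz, replacing $f$ by $PA$ changes the two sides by at most $\bar\nu^2n$ and $\bar\nu^3n/\sigma$. Both are $o(\bar\nu^2n^2)$, since $\bar\nu/\sigma=O(n^{1/4})$. Lemma 3 now gives
$$\mathbb E\|PA\|^2=\bar\nu^2d+o(\bar\nu^2n^2).$$

Next apply (7) to $f=\Pi_L(P^\perp\widehat A)$. Here $\mathbb E\langle f,G\rangle=0$ by Lemma 3, so
$$\mathbb E\langle f,P^\perp A\rangle=\mathbb E\langle f,A\rangle=o(\bar\nu^2n^2).$$
Lemma 2 then yields
$$\mathbb E\|\widehat A-A\|^2\ge\mathbb E\|P^\perp\widehat A-P^\perp A\|^2\ge\mathbb E\|P^\perp A\|^2-o(\bar\nu^2n^2)=\bar\nu^2(n^2-d)-o(\bar\nu^2n^2).\qquad∎$$

**Proof of Theorem 2.** Put $w=r\min(r,s^2)$ and $\eta=\delta/4$. Define
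$$m=\lfloor w^{1/2-\eta}\rfloor,\qquad s'=\min\big(s,\lfloor m^{(1-\eta)/2}\rfloor\big),\qquad r'=\lceil m^{2+\eta/2}/s'^2\rceil .$$
Then $m\le r\le n\le m^{O(1)}$. We check that $r'\le r$ for large $n$.

- If $s'=s$, this follows from $m^{2+\eta/2}\le w\le rs^2$.
- Otherwise, $r'=O(m^{1+3\eta/2})=O(w^{1/2-\eta/4})=o(r)$, because $w\le r^2$.

Draw an $m\times m$ snapshot $A=S+\sigma G$ with parameters $r'$, $s'$ and $\sigma=\nu/(20K)$. Here $m^{\eta/2}\le\nu^2\le2m^{\eta/2}$, so (1) holds in dimension $m$ with $\eta/4$ in place of $\delta$. Pad $A$ with zeros, run the scheme, and restrict its output to the $m\times m$ block. The restriction cannot increase the error.

The padded $S$ lies in $\mathcal F(n,r,s)$. By accuracy and Lemma 1, with probability at least $2/3-o(1)$,
$$\|\widehat A-A\|\le K\sigma\|G\|+\tfrac12\|A\|\le\tfrac35\|A\|.$$
On this event, $f=\widehat A/\|\widehat A\|$ satisfies $\langle f,A\rangle\ge\frac45\|A\|$. Off it, $\langle f,A\rangle\ge-\|A\|$. Since $\|A\|/(\bar\nu m)\to1$ in $L^2$,
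$$\mathbb E\langle f,A\rangle\ge\big(\tfrac15-o(1)\big)\bar\nu m .$$
Part 2 of Theorem 1 gives $d=\Omega(m^2)=\Omega(w^{1-\delta/2})$, which exceeds $w^{1-\delta}$ for large $n$. ∎

**Proof of Theorem 3.** The $T\times T$ matrix $\Gamma$ is fixed and positive definite. Let $e$ be the last coordinate vector of $\mathbb R^T$. The minimizing $b$ solves
$$\nu^2\Gamma(e-b)=\sigma^2b,$$
so $|e-b|=O(\sigma^2/\nu^2)$. Its residual is
$$Z=S_T-\sum_tb_tA_t=\sum_t(e-b)_tS_t-\sigma\sum_tb_tG_t .$$
Since $\sigma\le\nu$,
$$\mathbb E\|Z\|^2=n^2\,e^\top(\nu^{-2}\Gamma^{-1}+\sigma^{-2}I)^{-1}e=\Theta(\sigma^2n^2).$$
Lemma 1 and the triangle inequality give $\mathbb E\|Z\|^4=O(\sigma^4n^4)$.

Let $f$ be efficient with $\|f\|\le1$, and substitute (2) into $\mathbb E\langle f,Z\rangle$. The coefficient of each $\mathbb E\langle f,G_t\rangle$ vanishes by the equation for $b$. Only the error terms remain, so $\mathbb E\langle f,Z\rangle=O(n/\sigma)$.

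Now apply Lemma 2 with $F=\widehat S-\sum_tb_tA_t$ and $L=\sigma^2n$. It gives
$$\mathbb E\|\widehat S-S_T\|^2\ge\mathbb E\|Z\|^2-O(\sigma n^2).$$
The claim follows because $\sigma\to\infty$. ∎

**Proof of Proposition 2.**

1. The decoder returns $PA$ for a fixed orthogonal projection $P$ of rank $d$, and $A$ has covariance $\bar\nu^2I$.

2. By [5], $O(k\log N)$ random linear measurements of $x\in\mathbb R^N$ suffice to compute efficiently, with probability at least $2/3$, an estimate whose $\ell_2$ error is at most twice the best $k$-term approximation error. Take $N=n^2$ and $k=\min(rs^2,n^2)$. Every element of $\mathcal F$ is $k$-sparse.

3. We have $\ln|\mathcal F|\le2rs\ln(2n+1)$. By a union bound, with probability $1-o(1)$ a normalized Gaussian map $\omega$ with $O(rs\log n)$ rows preserves within a factor $2$ all the norms $\|A-S'\|$, $S'\in\mathcal F$. Minimizing $\|\omega(A-S')\|$ over $\mathcal F$ then loses at most a factor $4$.

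4. Optimality of $\widehat S$ gives $\|\widehat S-S_T\|^2\le2\sigma\langle G_T,\widehat S-S_T\rangle$. Hence $\|\widehat S-S_T\|/(2\sigma)$ is at most the largest modulus of $|\mathcal F|$ standard Gaussians, whose second moment is $O(\ln|\mathcal F|)$. ∎

## References

[1] S. Bahmani and J. Romberg. Near-optimal estimation of simultaneously sparse and low-rank matrices from nested linear measurements. *Information and Inference*, 2016.

[2] Q. Berthet and P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. *COLT*, 2013.

[3] M. Brennan, G. Bresler and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*, 2018.

[4] S. Foucart, R. Gribonval, L. Jacques and H. Rauhut. Jointly low-rank and bisparse recovery: questions and partial answers. *Analysis and Applications* 18, 2020.

[5] A. Gilbert, Y. Li, E. Porat and M. Strauss. Approximate sparse recovery: optimizing time and measurements. *SIAM Journal on Computing*, 2012.

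[6] S. Hirahara and N. Shimizu. Planted clique conjectures are equivalent. *STOC*, 2024.

[7] X. Liu and R. Venkataramanan. Sketching sparse low-rank matrices with near-optimal sample- and time-complexity using message passing. arXiv:2205.06228.

[8] Z. Ma and Y. Wu. Computational barriers in minimax submatrix detection. *Annals of Statistics*, 2015.

[9] A. Nagda and P. Raghavendra. On optimal distinguishers for planted clique. 2025.

[10] E. Nelson. The free Markoff field. *Journal of Functional Analysis*, 1973.

[11] S. Oymak, A. Jalali, M. Fazel, Y. Eldar and B. Hassibi. Simultaneously structured models with application to sparse and low-rank matrices. *IEEE Transactions on Information Theory*, 2015.

[12] E. Richard, G. Obozinski and J.-P. Vert. Tight convex relaxations for sparse matrix factorization. *NIPS*, 2014.

[13] E. Richard, P.-A. Savalle and N. Vayatis. Graph prediction in a low-rank and autoregressive setting. arXiv, 2012.

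[14] C. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 1981.

[15] D. Woodruff and T. Yasuda. Improved algorithms for low rank approximation from sparsity. *SODA*, 2022. arXiv:2111.00668.
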